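# L-QRGMM: Root-$n$ Generative Metamodeling in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap uncertainty quantification retrains a generative metamodel many times, so training cost matters as much as accuracy. For quantile-regression-based generative metamodeling (QRGMM), Liang and Zhang (2026) showed that $n^{1/5}$ quantile regressions on $n$ observations give root-$n$ accuracy at central quantile levels, provided the quantile function has four derivatives. Known spline results lower this count to about $n^{1/8}$. We remove the polynomial overhead entirely. In fixed dimension and for any $\epsilon>0$, our method, L-QRGMM, computes exact regression quantiles at $n^{1-\epsilon}$ levels in $O(n)$ expected time, the order of a single fit. The resulting metamodel attains the root-$n$ rate when the conditional density is merely bounded above and below, and its training time has the smallest possible order. The guarantees also hold for bootstrap resamples and, under a tail regularity condition, for the whole grid.

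**Keywords:** generative metamodeling, quantile regression process, computational complexity, bootstrap

## 1. Introduction

Many decisions based on simulation must be made just after a covariate is observed, when there is no time to run the simulator. A generative metamodel (Hong et al., 2023) learns the conditional output distribution offline and samples from it online. QRGMM does so by fitting linear quantile regressions on a grid of mesh $1/m$ and interpolating, with $m\asymp n^{1/2}$. Bootstrap confidence intervals repeat this training on every resample.

To reduce the cost, Liang and Zhang (2026) proposed E-QRGMM, which uses a cubic Hermite interpolant $\hat Q_C$ with estimated gradients. Their main theorem assumes that the conditional quantile function $Q$ has four continuous derivatives and states that

$$
\sup_{\tau\in[\tau_{\mathsf L}+\frac1m,\ \tau_{\mathsf U}-\frac1m]}|\hat Q_C(\tau\mid x^*)-Q(\tau\mid x^*)|
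=O_p(n^{-1/2})+O_p\Big(\frac{n^{-3/10}}{m}\Big)+O(m^{-4}).\tag{1}
$$

Root-$n$ accuracy on the central region $[\tau_{\mathsf L},\tau_{\mathsf U}]$ thus takes $n^{1/5}$ fits, and at least $n^{6/5}$ operations. E-QRGMM keeps the dense grid in the tails, so its total cost remains of order at least $n^{3/2}$.

Better interpolation lowers these exponents, but each grid level still costs a pass through the data. We instead make the levels share their passes. The proposed *linear-time QRGMM* (L-QRGMM) pools nearby observations, fits the pooled data to locate many regression quantiles approximately, and recurses on the few observations that can affect each of them. A deterministic test certifies the final fits.

We make three contributions.

- We prove that exact regression quantiles at $n^{1-\epsilon}$ levels can be computed in $O(n)$ expected time (Theorem 1). The algorithm needs no density estimate, bandwidth or distributional constant.
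- We replace the right side of (1) by $O_p(n^{-1/2})$ at training cost $O(n)$, without the smoothness and gradient assumptions behind (1) (Theorem 2). Under a tail condition, the same cost covers the whole grid. No method can be faster in order (Proposition 1).
- We determine the sharp rate of E-QRGMM itself. The middle term of (1) can be deleted, and $m\gtrsim n^{1/8}$ is necessary and sufficient for root-$n$ accuracy unless $Q$ is cubic in $\tau$ (Proposition 2).

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes the method, Section 5 states the guarantees, and Section 6 discusses their limits. Technical assumptions and all proofs are in Appendix A.

## 2. Related literature

**Interpolation of the quantile process.** Neocleous and Portnoy (2008) showed that linear interpolation needs a mesh of only about $n^{-1/4}$ when the density has a bounded derivative. The strongest grid result we know is that of Volgushev, Chao and Cheng (2019). For an $\eta$-Hölder coefficient curve, $m\gg n^{1/(2\eta)}$ levels are necessary and sufficient for their spline estimator to share the limit of the full quantile regression process. The table shows the resulting costs on the central region, granting every method a linear-time solver.

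| Method | Smoothness in $\tau$ | Training time for root-$n$ accuracy |
|---|---|---|
| Hong et al. (2023) | Lipschitz | $n^{3/2}$ |
| Neocleous and Portnoy (2008) | two derivatives | $n^{5/4}$ |
| Liang and Zhang (2026) | four derivatives | $n^{6/5}$ |
| Volgushev et al. (2019) | $\eta$-Hölder | $n^{1+1/(2\eta)}$ |
| L-QRGMM | Lipschitz | $n$ |

**Fast computation of regression quantiles.** In fixed dimension, a single fit takes linear time (Zemel, 1984, building on Megiddo, 1984). Parametric programming traces the whole process with one pass per pivot (Koenker and d'Orey, 1987). Portnoy and Koenker (1997) introduced the collapsing of observations whose residual signs are predictable. The closest algorithmic work is Chernozhukov, Fernández-Val and Melly (2022), who apply this idea across levels and bootstrap resamples and also give a one-step estimator. Both of their process algorithms compute all $n$ residuals at every level, and so take time of order at least $nm$.

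We borrow sign collapsing from this literature. We also use data aggregation, which Park and Klabjan (2016) applied to a single least absolute deviation fit. Without covariates, our recursion resembles sorting by repeated bucketing (Dobosiewicz, 1978). What is new, to our knowledge, is the recursion over quantile levels with aggregated pilot fits and the proof that its total cost is linear.

## 3. Problem formulation

Let $Y(x)$ be the simulation output at $x\in\mathcal X\subset\mathbb R^p$, with quantile function $Q(\tau\mid x)$. The dimension $p$ is fixed.

**Assumption 1.** The observations $(x_i,y_i)$, $i\le n$, are i.i.d., $\mathcal X$ is compact, and $\mathbb E[xx^\top]$ is positive definite. For a continuous curve $\beta$, we have $Q(\tau\mid x)=x^\top\beta(\tau)$ for all $\tau\in(0,1)$ and $x\in\mathcal X$.

We rescale so that $\|x\|_1\le1$ on $\mathcal X$, and write $\|\cdot\|$ for the maximum norm. Then $|x^\top v|\le\|v\|$. Put

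$$
e_i(b)=x_i^\top b-y_i,\qquad G(b)=\sum_{i=1}^n e_i(b)_+,\qquad s=\sum_{i=1}^n x_i .
$$

Up to a constant, the pinball loss of Koenker and Bassett (1978) at level $\tau$ is $G(b)-\tau s^\top b$. Let $\hat{\mathcal B}(\tau)$ be its nonempty set of minimizers, so that $b\in\hat{\mathcal B}(\tau)$ if and only if $\tau s\in\partial G(b)$. An *exact fit* is any element of $\hat{\mathcal B}(\tau)$. Given a sorted list of levels, our goal is to find an exact fit at each.

Time is the number of arithmetic operations, comparisons, array accesses and roundings to a bin index. We use a solver that minimizes a linear function plus $k$ positive parts of affine functions in time $O((k+1)^a)$, for some fixed $a\ge1$. The minimum is taken over a box, or over $\mathbb R^p$ when it exists. Enumerating vertices gives $a=p+1$. The algorithm of Zemel (1984) gives $a=1$, with the box enforced by $2p$ exact penalty terms. Our $O(n)$ bounds hold for every $a$.

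## 4. Linear-time quantile-regression-based generative metamodeling

We describe the method for levels $\tau\le1/2$. For $\tau>1/2$, apply it to $(x_i,-y_i)$ at level $1-\tau$ and negate the result. The method has a leaf size $\ell>1$ and a guard parameter $\kappa\in\{2,4,8,\dots\}$, which it finds by doubling.

### 4.1. Blocks of quantile levels

Process the blocks $I_t=[t/2,t]$ for $t=1/2,1/4,\dots$, as long as $t$ is at least the smallest requested level. Each block outputs fits at its requested levels and at its two endpoints. It has a candidate set $S_t$, a center $c$ and a scale $\sigma$.

For $t=1/2$, take $S_t=\{1,\dots,n\}$, $c=0$ and $\sigma=1$. For $t<1/2$, let $b^+$ and $c$ be the preceding block's outputs at levels $2t$ and $t$, and set

$$
S_t=\{i\in S_{2t}:e_i(b^+)\ge0\},\qquad \sigma=\|b^+-c\|/t .
$$

Thus the observations above the hyperplane $b^+$ are discarded. Write $G_t(b)=\sum_{i\in S_t}e_i(b)_+$.

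### 4.2. Local problems

Within a block we build a tree. A node consists of an interval $I$ of levels, a center $c$, an active set $A$ and a vector $g$. With $h$ the length of $I$, define

$$
r=\kappa\sigma h,\qquad R=\{b:\|b-c\|\le r\},\qquad H(b)=\sum_{i\in A}e_i(b)_++g^\top b .
$$

The construction maintains the invariant

$$
H-G_t\ \text{ is constant on }R,\qquad |e_i(c)|\le 3r\ \text{ for all } i\in A.\tag{2}
$$

The root has $I=I_t$ and the block's center. Its active set is $\{i\in S_t:|e_i(c)|\le r\}$, and $g$ is the sum of the $x_i$ with $i\in S_t$ and $e_i(c)>r$.

A node with $nh\le\ell$ is a leaf. For each of the block's levels $\tau\in I$, a leaf outputs a minimizer of $H(b)-\tau s^\top b$ over $R$.

### 4.3. Refinement by aggregation

At a node with $nh>\ell$, put

$$
\gamma=\frac1{1+a(p+1)},\qquad L=\lceil (nh)^\gamma\rceil,\qquad M=(2p+6)\kappa L,\qquad h'=\frac hL,\qquad r'=\frac rL .
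$$

Partition $[-1,1]^{p+1}$ into $M^{p+1}$ equal cubes. Group the indices $i\in A$ into bins according to the cube containing $(x_i,\,e_i(c)/(3r))$. For each nonempty bin $V$, store its size and the affine function $e_V=\sum_{i\in V}e_i$. The aggregated version of $H$ is

$$
\tilde H(b)=\sum_V e_V(b)_++g^\top b .
$$

Split $I$ into $L$ equal intervals. The child with interval $I'$, whose right endpoint is $\tau'$, is defined as follows.

- Its center $c'$ minimizes $\tilde H(b)-\tau's^\top b$ over $R$.
- Its active set $A'$ is the union of the bins with $|e_V(c')|\le2r'|V|$.
- Its vector $g'$ is $g$ plus the sum of the $x_i$ in the bins with $e_V(c')>2r'|V|$.

One pass through $A$ thus serves all $L$ children. Since $L$ is a fixed power of $nh$, the tree is very shallow.

### 4.4. Certification and generation

Partition $[-1,1]^p$ into cubes of side $1/(p\kappa)$, and let $\mathcal N$ contain one $x_i$ from each occupied cube. A run stops as soon as one of the following checks fails.

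- **(K1)** The scale $\sigma$ is positive, every node has $|A|\le\kappa^2nh$, and every child's box lies inside its parent's box. A child's size is checked from the bin sizes before its active set is copied.
- **(K2)** Every output lies in the interior of its leaf's box.
- **(K3)** If $t<1/2$, every output $b$ satisfies $x^\top(b^+-b)\ge\|b^+-b\|/\kappa$ for all $x\in\mathcal N$.

> **Algorithm 1: Training of L-QRGMM**
>
> **Input:** the data, $m$ sorted levels and the leaf size $\ell$.
>
> 1. For $\kappa=2,4,8,\dots$, run the construction of Sections 4.1–4.3 on both halves of $(0,1)$. Return the outputs of the first run that passes every check.
> 2. If the total work in step 1 reaches $mn^a$, abandon it and fit each level directly.

To obtain a metamodel, apply Algorithm 1 to the grid levels $j/m$. Let $\hat b(\tau)$ be the linear interpolant of the outputs, held constant beyond the extreme levels, and set $\hat Q(\tau\mid x)=x^\top\hat b(\tau)$. As in QRGMM, an observation at $x^*$ is generated as $\hat Q(U\mid x^*)$ with $U$ uniform on $(0,1)$.

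## 5. Theoretical analysis

We treat two settings together.

- **Central setting.** Assumptions 1 and 2 hold, and the levels lie in a fixed compact subinterval of $(0,1)$.
- **Full setting.** Assumptions 1–3 hold, and the levels lie in $[n^{-1}\log^2n,\ 1-n^{-1}\log^2n]$.

Assumption 2 bounds the conditional density above and below, and is already required for (1). Assumption 3 says that the slope of $Q(\cdot\mid x)$ near each block $I_t$ is within a constant factor of a number $q_t$. Let $q(\tau)=q_t$ for $\tau\in(t/2,t]$, and define $q(\tau)$ for $\tau>1/2$ by reflection. In the central setting these numbers exist automatically and are bounded above and below.

Lemmas 1–3 and Theorems 1–2 also hold when the data are a bootstrap resample, with probabilities taken over both sampling and resampling. Probabilistic statements are for sufficiently large $n$. The constants $C$ and $C_1$ do not depend on $n$, $t$, $\ell$, $\kappa$ or the particular levels.

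Three lemmas prepare the main results. The first describes the sample objective near the true curve. Let

$$
T_t=\{b:\|b-\beta(\tau)\|\le q_tt/8\ \text{ for some }\tau\in I_t\},\qquad N(b,w)=\#\{i:|e_i(b)|\le w\}.
$$

**Lemma 1 (Local Geometry).** *In either setting, there are an event $\mathcal E$ of probability at least $1-n^{-a}$ and a random variable $Z_n=O_p(n^{-1/2})$ such that the following hold on $\mathcal E$ for every block, with $q=q_t$.*

*(a) If $b\in T_t$ and $0<w\le qt/8$, then $N(b,w)\le C(nw/q+\log n)$.*

*(b) If $b\in T_t$, $u\in\partial G(b)$, $C_1q(\log n)/n\le\rho\le qt/8$ and $\|v\|\ge\rho$, then*

$$
G(b+v)-G(b)-u^\top v\ge \frac{n\rho\|v\|}{C_1q}.
$$

*(c) If $\tau\in I_t$ and $b\in\hat{\mathcal B}(\tau)$, then $\|b-\beta(\tau)\|\le Cq\min\{t/\sqrt{\log n},\ Z_n+(\log n)/n\}$.*

*(d) If $\tau,\tau'\in I_t$, $b\in\hat{\mathcal B}(\tau)$ and $b'\in\hat{\mathcal B}(\tau')$, then $\|b-b'\|\le Cq\{|\tau-\tau'|+(\log n)/n\}$.*

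Part (d) says that the fitted process is Lipschitz down to scale $(\log n)/n$, far below its statistical error. This lets the recursion continue past mesh $n^{-1/2}$.

**Lemma 2 (Exactness).** *For arbitrary data with $\|x_i\|_1\le1$, invariant (2) holds and every output is an exact fit, as long as no check has failed in the current run.*

**Lemma 3 (A Constant Guard Suffices).** *In either setting, there is a constant $\kappa_0$, a power of two, such that on $\mathcal E$ the run with $\kappa=\kappa_0$ passes every check whenever $\ell\ge\log^2n$.*

These lemmas give the training cost.

**Theorem 1 (Exact Regression Quantiles in Linear Time).** *Algorithm 1 always returns exact fits at all $m$ levels. In either setting, if $\log^2n\le\ell\le n^{1/(2a)}$, its running time is*

$$
O\Big(n\log\frac{\log n}{\log\ell}+m\ell^a\Big),
$$

*both in expectation and with probability at least $1-n^{-a}$.*

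For fixed $\epsilon\in(0,1/2]$, the choice $\ell=n^{\epsilon/a}$ handles $O(n^{1-\epsilon})$ levels in time $O(n)$. With $a=1$ and $\ell=\log^2n$, the time is $O(n\log\log n+m\log^2n)$ for every $m$. We can now state the improvement of (1).

**Theorem 2 (Convergence Rate of L-QRGMM).** *Fix $\epsilon\in(0,1/2]$, and let $m=\lceil n^{1-\epsilon}\rceil$ and $\ell=n^{\epsilon/a}$. Let $\mathcal I=[\tau_{\mathsf L},\tau_{\mathsf U}]$ in the central setting and $\mathcal I=[1/m,1-1/m]$ in the full setting. Train on all levels $j/m\in(0,1)$ within distance $1/m$ of $\mathcal I$. Then the expected training time is $O(n)$, and*

$$
\sup_{x\in\mathcal X}\ \sup_{\tau\in\mathcal I}\ \frac{|\hat Q(\tau\mid x)-Q(\tau\mid x)|}{q(\tau)}=O_p(n^{-1/2}),\tag{3}
$$

$$
\sup_{x\in\mathcal X}\ \sup_{\tau\in\mathcal I}\ \sup_{b\in\hat{\mathcal B}(\tau)}\frac{|\hat Q(\tau\mid x)-x^\top b|}{q(\tau)}=O_p(n^{-1+\epsilon}).\tag{4}
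$$

*In the central setting, $q(\tau)$ may be replaced by $1$.*

Compared with (1), the cost of root-$n$ accuracy falls from $n^{6/5}$ to $n$ on the central region, and Assumptions 2 and 4–6 of Liang and Zhang (2026) are not needed. In the full setting, the cost of the whole grid falls from $n^{3/2}$ to $n$. Retraining on $B$ bootstrap resamples takes expected time $O(Bn)$. For $\epsilon<1/2$, (4) shows that each retrained metamodel agrees to first order with the exact quantile regression process of its resample.

The linear cost cannot be improved, even for very smooth distributions.

**Proposition 1 (Optimality).** *Suppose that $x$ has a constant nonzero coordinate and that $Y\sim\mathcal N(\theta,1)$ independently of $x$. Consider any algorithm whose expected time is at most $\mathsf T\ge1$ for all $\theta\in[0,1]$, and put $k=\min\{n,\lceil8\mathsf T\rceil\}$. For some $\theta\in[0,1]$, its error in estimating $Q(1/2\mid x^*)$ is at least $1/(4\sqrt k)$ with probability at least $1/4$.*

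Root-$n$ accuracy uniformly over this family therefore requires $\mathsf T\gtrsim n$.

Finally, we show that a finer analysis of E-QRGMM could not have reached linear time. Its interpolant $\hat Q_C$ matches the values $x^{*\top}\hat\beta(\tau)$ and the slopes $\hat D(\tau)=x^{*\top}\hat\Lambda(\hat\beta(\tau))^{-1}s/n$ at the levels $\tau=j/m$. Here $\hat\beta(\tau)$ is an exact fit, and

$$
\hat\Lambda(b)=\frac1{2n\delta_n}\sum_{i=1}^n x_ix_i^\top\mathbf 1\{|e_i(b)|<\delta_n\},\qquad\delta_n\asymp n^{-1/5},
$$

is the kernel matrix of Powell (1991).

**Proposition 2 (Sharp Rate of E-QRGMM).** *Under Assumptions 1, 2 and 4, fix $x^*\in\mathcal X$ and let $M_4=\max_{[\tau_{\mathsf L},\tau_{\mathsf U}]}|Q^{(4)}(\cdot\mid x^*)|$. As $n,m\to\infty$, the left side of (1) equals*

$$
\frac{M_4+o_p(1)}{384\,m^4}+O_p(n^{-1/2}).
$$

*If $M_4>0$, it is $O_p(n^{-1/2})$ if and only if $\liminf m/n^{1/8}>0$.*

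The exponent $1/8$ matches the one that Volgushev et al. (2019) obtained for their spline estimator.

## 6. Conclusion and discussion

L-QRGMM attains root-$n$ accuracy in time proportional to the size of the data. Its speed comes from sharing work across quantile levels, so it does not depend on higher derivatives of the quantile function. Its fits are exact even when the linear model is misspecified, although our time bound assumes the model.

The results are asymptotic and concern fixed $p$. The binning constants grow rapidly with $p$. We report no experiments and make no claim about speed at moderate sample sizes. A linear-time method with polynomial dependence on $p$ is a natural next goal.

## Appendix A. Supplementary materials for the theoretical analysis

### A.1. Assumptions

**Assumption 2 (Density Bounds).** Each $Y(x)$ has a density $f_Y(\cdot\mid x)$. For every compact $J\subset(0,1)$, the function $f_Y(Q(\tau\mid x)\mid x)$ is bounded above and away from zero on $J\times\mathcal X$.

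**Assumption 3 (Regular Tails).** There are $K<\infty$ and numbers $q_t>0$, for $t=1/2,1/4,\dots$, such that

$$
q_t\le\frac{Q(\tau'\mid x)-Q(\tau\mid x)}{\tau'-\tau}\le Kq_t\qquad\text{for }x\in\mathcal X,\quad \frac t4\le\tau<\tau'\le\frac{3t}2 .\tag{A.1}
$$

The same holds for $-Y$, with its own numbers $q_t$.

Since $\tau'-\tau=\int_{Q(\tau\mid x)}^{Q(\tau'\mid x)}f_Y(y\mid x)\,dy$, Assumptions 1 and 2 imply (A.1) for any finite set of $t$. This is all that the central setting uses.

Assumption 3 holds in location–scale models whose scale is bounded away from zero, if the derivative of the error quantile function is positive, continuous and regularly varying at $0$ and $1$. Normal, half-normal and Student errors all qualify.

**Assumption 4 (Used Only in Proposition 2).** The curve $\beta$ is four times continuously differentiable on an open interval containing $[\tau_{\mathsf L},\tau_{\mathsf U}]$.

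### A.2. Proofs

By reflection, it suffices to prove the lemmas for blocks below $1/2$.

#### Proof of Lemma 1

*Step 1: The Event $\mathcal E$.* Let $P$ be the law of $(x,Y)$ and $P_n$ the empirical law. Let $\mathcal C$ be the class of Boolean combinations of at most six open or closed half-spaces in $\mathbb R^{p+1}$. It has finite VC dimension $d$.

We use two distribution-free inequalities (Boucheron et al., 2005, Sections 3 and 5). First, $Z_n=\sup_{E\in\mathcal C}|P_nE-PE|$ has expectation at most $C\sqrt{d/n}$. Second, with probability at least $1-2\delta$, all $E\in\mathcal C$ satisfy

$$
|P_nE-PE|\le2\sqrt{\max\{PE,P_nE\}}\ \sqrt{\frac{d\log(2n+1)+\log(4/\delta)}n}.
$$

Hence, for $\lambda_n=C(\log n)/n$ with $C$ large, the event

$$
\mathcal E=\Big\{\sup_{E\in\mathcal C}\big|\sqrt{P_nE}-\sqrt{PE}\big|\le\sqrt{\lambda_n}\Big\}
$$

has probability at least $1-n^{-a}$.

For a bootstrap resample, apply both inequalities again, conditionally on the original sample, and use the triangle inequality. The same conclusions follow with $P_n$ the empirical law of the resample. The remaining arguments use only $\mathcal E$ and $Z_n$, and they allow ties. On $\mathcal E$,

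$$
\tfrac12PE-\lambda_n\le P_nE\le2PE+2\lambda_n,\qquad|P_nE-PE|\le2\sqrt{\lambda_nPE}+\lambda_n.\tag{A.2}
$$

*Step 2: Population Bounds and Part (a).* Let $c_0=\frac12\min_{\|v\|=1}\mathbb E(x^\top v)^2\in(0,\frac12]$. For $\|v\|=1$ we have $2c_0\le c_0^2+P(|x^\top v|\ge c_0)$. Therefore

$$
P(|x^\top v|\ge c_0\|v\|)\ge c_0\qquad\text{for all }v.\tag{A.3}
$$

Together with (A.1), this gives

$$
q|\tau-\tau'|\le\|\beta(\tau)-\beta(\tau')\|\le (K/c_0)\,q|\tau-\tau'|\qquad\text{on }[t/4,3t/2].\tag{A.4}
$$

For $b\in T_t$, the interval $x^\top b\pm qt/8$ lies in $[Q(t/4\mid x),Q(3t/2\mid x)]$. By (A.1), any subinterval of length $z$ has conditional probability between $z/(Kq)$ and $z/q$. The upper bound and (A.2) prove (a).

*Step 3: Part (b).* First let $\|v\|=\rho$. Write $u=\sum_i\theta_ix_i$, where $\theta_i$ is a subgradient of $z\mapsto z_+$ at $e_i(b)$. The left side in (b) is the sum of the nonnegative terms

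$$
e_i(b+v)_+-e_i(b)_+-\theta_ix_i^\top v .
$$

Let $W\in\mathcal C$ be the set where $|x^\top v|\ge c_0\rho$ and $y$ lies strictly between $x^\top b$ and $x^\top(b+v/2)$. For an observation in $W$, the term equals $|e_i(b+v)|\ge c_0\rho/2$.

Step 2 gives $PW\ge c_0^2\rho/(2Kq)$. For $C_1$ large, (A.2) then gives $P_nW\ge c_0^2\rho/(8Kq)$, so the sum is at least $n\rho^2/(C_1q)$. The left side in (b) is convex in $v$ and vanishes at $0$, which extends the bound to $\|v\|\ge\rho$.

*Step 4: A Stability Bound.* Let $b\in T_t$, $u\in\partial G(b)$ and $b'\in\hat{\mathcal B}(\tau')$. We claim that

$$
\|b'-b\|<\rho:=\frac{C_1q}n\big(\|u-\tau's\|_1+\log n\big)\qquad\text{whenever }\rho\le qt/8.\tag{A.5}
$$

Otherwise, with $v=b'-b$, part (b) and the optimality of $b'$ give the contradiction

$$
(\|u-\tau's\|_1+\log n)\|v\|\le G(b')-G(b)-u^\top v\le(\tau's-u)^\top v\le\|u-\tau's\|_1\|v\| .
$$

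*Step 5: Part (c).* Let $E=\{y\le x^\top\beta(\tau)\}$ and $u=nP_n(x\mathbf 1_E)\in\partial G(\beta(\tau))$. Since $P(x\mathbf 1_E)=\tau Px$,

$$
(u-\tau s)/n=(P_n-P)(x\mathbf 1_E)-\tau(P_n-P)x .
$$

Write each coordinate of $x$ as $x^{(j)}=\int_0^1(\mathbf 1\{x^{(j)}>z\}-\mathbf 1\{x^{(j)}<-z\})\,dz$. This shows that $\|u-\tau s\|_1/n\le4pZ_n$. Using (A.2), $PE\le t$ and $t\ge n^{-1}\log^2n$, it also shows that

$$
\|u-\tau s\|_1/n\le C\sqrt{t(\log n)/n}\le Ct/\sqrt{\log n}.
$$

So (A.5) applies at the point $\beta(\tau)$ for large $n$, and (c) follows.

*Step 6: Part (d).* By (c), $b\in T_t$. If $|\tau-\tau'|\le t/(16C_1)$, apply (A.5) with $u=\tau s$ and use $\|s\|_1\le n$. Any two levels in $I_t$ are joined by a bounded number of such steps. $\square$

#### Proof of Lemma 2

*Step 1: The Invariant.* On a box of radius $r$, each $e_i$ differs from its value at the center by at most $r$. So every inactive $e_i$, $i\in S_t$, has constant sign on the root's box, and (2) holds at the root.

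Suppose that (2) holds at a node. For $i,j$ in the same bin and $b\in R$,

$$
|e_i(b)-e_j(b)|\le|e_i(c)-e_j(c)|+r\|x_i-x_j\|_1\le\frac{(6+2p)r}M=\sigma h'\le r'.\tag{A.6}
$$

A bin kept by a child has mean value at most $2r'$ in magnitude at $c'$, so its members satisfy $|e_i(c')|\le3r'$. In any other bin, either all $e_i(c')>r'$ or all $e_i(c')<-r'$. These signs persist on the child's box $R'$, and $g'$ accounts for the positive bins. Since $R'\subset R$ by (K1), the child satisfies (2).

*Step 2: The Outputs.* By (2) and (K2), an output $b$ is a local minimizer of the convex function $G_t(b)-\tau s^\top b$, hence a global one. For $t=1/2$ we have $G_t=G$, which finishes the proof for that block.

Let $t<1/2$. Every $x_i$ is within $\ell_1$ distance $1/\kappa$ of $\mathcal N$, so (K3) gives $e_i(b)\le e_i(b^+)$ for all $i$. We claim that

$$
e_i(b^+)<0\qquad\text{for all }i\notin S_t.\tag{A.7}
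$$

For $i\in S_{2t}\setminus S_t$, this is the definition of $S_t$. For $i\notin S_{2t}$, it follows by induction from (A.7) and (K3) in the preceding block, of which $b^+$ is an output.

Thus $e_i(b)<0$ outside $S_t$, and $G(b)=G_t(b)$. Since $G\ge G_t$ everywhere, $b\in\hat{\mathcal B}(\tau)$. $\square$

#### Proof of Lemma 3

Work on $\mathcal E$. We choose a constant $\omega$ in Step 3, then $\kappa$ large, and finally $n$ large. Suppose that the blocks before $I_t$ have passed their checks, so that their outputs are exact. Write $q=q_t$.

*Step 1: The Block.* Let $t<1/2$. The ranges in (A.1) for $t$ and $2t$ overlap, so $q_{2t}/q\in[1/K,K]$. Lemma 1(c) and (A.4), applied to the preceding block, give

$$
q/C\le\sigma\le Cq.\tag{A.8}
$$

Lemma 1(c) and (A.1) also give $x^\top b^+\le Q(3t\mid x)$ on $\mathcal X$. By (A.2),

$$
|S_t|\le Cnt.\tag{A.9}
$$

For $b\in T_t$ and $x\in\mathcal X$, we have $\|b^+-b\|\le Cqt$ and

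$$
x^\top(b^+-b)\ge Q(2t\mid x)-Q(t\mid x)-\frac{qt}8-\frac{Cqt}{\sqrt{\log n}}\ge\frac{qt}4 .
$$

So every $b\in T_t$ passes (K3) when $\kappa$ is large. By (A.7), this inequality also gives

$$
G_t=G\quad\text{on }T_t.\tag{A.10}
$$

For $t=1/2$, (A.8)–(A.10) are immediate.

*Step 2: The Root.* Call a node *centered* if $\|b-c\|\le r/4$ for all $\tau\in I$ and $b\in\hat{\mathcal B}(\tau)$. At the root these distances are at most $Cqt$. This follows from Lemma 1(d) when $t<1/2$, and from Lemma 1(c) and the boundedness of $\beta$ on $I_{1/2}$ when $t=1/2$. By (A.8) and (A.9), the root is centered and passes (K1) for large $\kappa$.

*Step 3: Accuracy of the Aggregated Fit.* Consider a centered node with $nh>\ell$. Since $\gamma\le1/3$ and $\ell\ge\log^2n$, uniformly over such nodes,

$$
h'/t\le\ell^{-\gamma}\to0,\qquad nh'\ge\tfrac12(nh)^{2/3}\ge\log n.\tag{A.11}
$$

Put $w=\sigma h'$ and let $b\in R$. A bin contributes equally to $H(b)$ and $\tilde H(b)$ unless its values $e_i(b)$ take both signs. In that case they all have magnitude at most $w$, by (A.6). Hence

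$$
0\le H(b)-\tilde H(b)\le wN(b,w).\tag{A.12}
$$

For $b\in R\cap T_t$, the right side is at most $Cnqh'^2$, by Lemma 1(a), (A.8) and (A.11).

Fix a child, choose $b^*\in\hat{\mathcal B}(\tau')$, and put $\rho=\omega qh'$ with $\omega\ge C_1$. The box of radius $\rho$ about $b^*$ lies in $T_t$, by Lemma 1(c) and (A.11). It lies in $R$ for large $\kappa$, because the node is centered and $\rho\le r'\le r/2$. By (2) and (A.10), $H-G$ is constant on this box.

Let $\Phi(b)=\tilde H(b)-\tau's^\top b$. For $\|b-b^*\|=\rho$, (A.12) and Lemma 1(b) with $u=\tau's$ give

$$
\Phi(b)-\Phi(b^*)\ge G(b)-G(b^*)-\tau's^\top(b-b^*)-wN(b,w)\ge\Big(\frac{\omega^2}{C_1}-C\Big)nqh'^2 .
$$

Here $C$ depends on neither $\omega$ nor $\kappa$. Fix $\omega$ so that the right side is positive. Since $\Phi$ is convex and $\Phi(c')\le\Phi(b^*)$, we conclude that $\|c'-b^*\|<\rho$.

*Step 4: The Child.* For $\tau\in I'$ and $b\in\hat{\mathcal B}(\tau)$, Lemma 1(d) and (A.11) give

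$$
\|b-c'\|\le(\omega+C)qh'\le\kappa\sigma h'/4=r'/4
$$

for large $\kappa$. So the child is centered. Every point of its box is within $r/4+r'/4+r'\le7r/8$ of $c$, so $R'\subset R$. Also $c'\in T_t$, and $3r'\le qt/8$ for large $n$ by (A.11). Lemma 1(a) then yields

$$
|A'|\le N(c',3r')\le C\kappa nh'\le\kappa^2nh'
$$

for large $\kappa$. None of these constants depends on the depth. By induction, every node is centered and passes (K1).

*Step 5: The Leaves.* Let $b$ be a leaf's output at level $\tau$, and take $b^*\in\hat{\mathcal B}(\tau)\subset R$. By Lemma 1(c), all points within $qt/16$ of $b^*$ belong to $T_t$. On $R\cap T_t$, the leaf's objective equals the full pinball loss up to a constant.

Suppose that $\|b-b^*\|\ge qt/16$. By Lemma 1(b), the point of the segment $[b^*,b]$ at distance $qt/16$ from $b^*$ has a strictly larger objective than $b^*$. This contradicts convexity and the minimality of $b$.

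Hence $b\in R\cap T_t$, and its minimality gives $b\in\hat{\mathcal B}(\tau)$. It passes (K2) because the leaf is centered, and (K3) by Step 1. $\square$

#### Proof of Theorem 1

Exactness follows from Lemma 2. On $\mathcal E$, Lemma 3 leaves only the boundedly many runs with $\kappa\le\kappa_0$. We bound the cost of each, whether or not it succeeds.

*Step 1: Blocks.* Building $s$ and $\mathcal N$ costs $O(n)$. The proof of (A.9) used only the exactness of the preceding block's outputs, so (A.9) holds in every run. Forming $S_t$ and the root therefore costs $O(nt)$.

*Step 2: Internal Nodes.* By (K1), binning costs $O(nh+M^{p+1})$. Each of the $L$ children needs one solver call on at most $M^{p+1}$ terms, one scan of the bins, and $O(nh')$ copying. Since $M=O(L)$, the node costs

$$
O\big(nh+L^{1+a(p+1)}\big)=O(nh).
$$

The intervals at a given depth partition $I_t$, so each depth costs $O(nt)$. Because $nh'\le(nh)^{1-\gamma}$, internal nodes occur at no more than $1+\gamma^{-1}\log(\log n/\log\ell)$ depths. Summing over the dyadic values of $t$ gives $O(n\log(\log n/\log\ell))$.

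*Step 3: Leaves.* The sorted levels are assigned to leaves by merging. By (K1), each fit costs $O(\ell^a)$, including its checks. There are $m+O(\log n)$ fits, and $\ell^a\log n=O(n)$. This proves the bound on $\mathcal E$ for step 1 of the algorithm.

*Step 4: The Fallback.* The direct fits cost $O(mn^a)$ and are used only after that much work has been done. They therefore increase the time by at most a constant factor. They also cap the time at $O(mn^a)$, so $\mathcal E^c$ contributes $O(m)$ to its expectation. $\square$

#### Proof of Theorem 2

The time bound follows from Theorem 1, since $\log n/\log\ell=a/\epsilon$ and $m\ell^a=O(n)$.

Work on $\mathcal E$, and let $\tau\in\mathcal I$ and $b\in\hat{\mathcal B}(\tau)$. A grid interval containing $\tau$ is covered by at most two adjacent blocks, whose numbers $q_t$ are comparable to $q(\tau)$. Apply Lemma 1(d), through the common endpoint of the blocks if necessary. The exact fits at both ends of the grid interval are then within

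$$
Cq(\tau)\Big(\frac1m+\frac{\log n}n\Big)
$$

of $b$. So is their convex combination $\hat b(\tau)$. Since $\|x\|_1\le1$, this proves (4).

Lemma 1(c) gives $\|b-\beta(\tau)\|\le Cq(\tau)(Z_n+(\log n)/n)$. Adding the two bounds and using $m\ge\sqrt n$ proves (3). $\square$

#### Proof of Proposition 1

Halt the algorithm, with an arbitrary answer, if it tries to read more than $k$ distinct responses. By Markov's inequality, this changes its output with probability at most $1/8$. The distinct responses, in the order read, are i.i.d. $\mathcal N(\theta,1)$. The halted algorithm is thus a randomized function of $k$ such variables.

Take $\theta=0$ or $\theta=1/(2\sqrt k)$. The two joint laws have Kullback–Leibler divergence $1/8$, so their total variation distance is at most $1/4$ by Pinsker's inequality. Under one of them, the halted algorithm errs by at least $1/(4\sqrt k)$ with probability at least $3/8$. Subtracting $1/8$ gives the claim. $\square$

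#### Proof of Proposition 2

*Step 1: Gradient Error.* Let $J=[\tau_{\mathsf L},\tau_{\mathsf U}]$. Lemma 1(c) gives $\sup_J\|\hat\beta-\beta\|=O_p(n^{-1/2})$.

By (A.1), Assumption 4 and the inverse function theorem, $f_Y(\cdot\mid x)$ has a version with two bounded derivatives within a fixed distance of $Q(J\mid x)$, uniformly in $x$. This version satisfies $f_Y(Q(\tau\mid x)\mid x)=1/(x^\top\beta'(\tau))$. Hence

$$
\Lambda(\tau)=\mathbb E\Big[\frac{xx^\top}{x^\top\beta'(\tau)}\Big]
$$

is uniformly positive definite on $J$, and $\Lambda(\tau)\beta'(\tau)=\mathbb E x$. For nonrandom $b$ near $\beta(\tau)$, Taylor expansion over the symmetric window gives, uniformly on $J$,

$$
\mathbb E\hat\Lambda(b)=\Lambda(\tau)+O\big(\delta_n^2+\|b-\beta(\tau)\|\big).
$$

For $\|v\|\le1$,

$$
v^\top\big(\hat\Lambda(b)-\mathbb E\hat\Lambda(b)\big)v=\frac1{2\delta_n}\int_0^1(P_n-P)\big\{|y-x^\top b|<\delta_n,\ |x^\top v|>\sqrt z\big\}\,dz .
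$$

These sets belong to $\mathcal C$ and have probability $O(\delta_n)$. By (A.2), the expression is $O(\sqrt{(\log n)/(n\delta_n)})$ on $\mathcal E$, simultaneously for all such $b$ and $v$. We may therefore substitute $b=\hat\beta(\tau)$. Inverting the matrix and using $s/n-\mathbb Ex=O_p(n^{-1/2})$ yields

$$
\sup_{\tau\in J}|\hat D(\tau)-Q'(\tau\mid x^*)|=O_p\big(n^{-2/5}\sqrt{\log n}\big)=o_p(n^{-3/8}).
$$

*Step 2: Estimation Error.* Let $Q_C$ be the Hermite interpolant of the true values and slopes. The Hermite weights on values are bounded, and those on slopes are $O(1/m)$. On the range in (1), therefore,

$$
\sup|\hat Q_C-Q_C|=O_p(n^{-1/2})+o_p(n^{-3/8}/m)=O_p(n^{-1/2})+o_p(m^{-4}).
$$

The last step uses the weighted arithmetic–geometric mean inequality $n^{-3/8}m^{-1}\le\frac34n^{-1/2}+\frac14m^{-4}$.

*Step 3: Interpolation Error.* On a grid interval $[\tau_j,\tau_{j+1}]$, the Hermite remainder formula gives

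$$
Q(\tau\mid x^*)-Q_C(\tau\mid x^*)=\tfrac1{24}Q^{(4)}(\zeta\mid x^*)(\tau-\tau_j)^2(\tau-\tau_{j+1})^2
$$

for some $\zeta$ in that interval. Its magnitude is at most $M_4/(384m^4)$. At midpoints of grid intervals approaching a maximizer of $|Q^{(4)}|$, it is $(M_4+o(1))/(384m^4)$.

Combining this with Step 2, using the triangle inequality in both directions, proves the expansion. The criterion for the root-$n$ rate follows from it. $\square$
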